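# Nonlinear Universal Weighted MSE Improvement of Least-Squares: The Sharp Gain Factor at High SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the signal in a linear model lies in a known ellipsoid, least-squares (LS) can be improved under all weighted mean-squared error (MSE) measures at once. Among linear methods with this property, Eldar's minimax matrix-MSE (MXMM) estimator guarantees the largest reduction in total MSE. We construct explicit nonlinear estimators that, at sufficiently high signal-to-noise ratio (SNR), have the same property and multiply this reduction by at least $4-\epsilon$ for real data and $\mathrm e-\epsilon$ for complex data with proper noise. This holds for every full-rank model, every ellipsoid and every fixed noise distribution with finite covariance. For Gaussian noise the SNR condition is dimension-free, and a converse covering all estimators shows that 4 and $\mathrm e$ are the largest factors valid for all models. For Gaussian noise we also prove that, at every SNR, the MXMM reduction can be strictly increased, but never by more than a factor of 17.**

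***Index Terms*—Admissible estimators, dominating estimators, MSE matrix, nonlinear shrinkage, weighted minimax MSE estimation.**

## I. Introduction

The least-squares (LS) estimate of a deterministic vector $x$ from data $y=Hx+n$ is the standard against which biased methods are judged. Shrinkage can lower its total mean-squared error (MSE) [1], [2], but typically raises the error of some linear combination of the components [3], [4]. An estimator avoids this under every weighted MSE exactly when its MSE matrix is no larger than that of LS [5].

Eldar [6] studied this requirement for signals in an ellipsoid $\|x\|_T\le L$. She characterized the linear estimators that satisfy it and selected the one with the smallest worst-case total MSE. The resulting minimax matrix-MSE (MXMM) estimator solves a semidefinite program and is admissible among linear estimators [6, Theorems 3 and 4]. This leaves open whether a nonlinear method can do better under the same requirement, and by how much.

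Related work addresses other criteria. For total MSE alone, nonlinear improvements are known on convex sets [7], and the linear minimax estimator on a ball can be improved [8]. Bickel [9] and Levit [10] found the second-order minimax risk at high signal-to-noise ratio (SNR) without a matrix constraint. For a real scalar, where the constraint adds nothing, their gain over LS is $\pi^2$ times the linear one. Nonlinear domination under a matrix loss was obtained in [11], [12] for an unrestricted mean *matrix* with at least three rows, which excludes the single vector considered here.

We treat the design problem of [6] over all estimators. The figure of merit is the *guaranteed gain*: the MSE of LS minus the worst-case MSE of the estimator. Let $\Lambda=4$ for real data and $\Lambda=\mathrm e$ for complex data with proper noise. We show that, in every model, an explicit estimator dominates LS in the matrix sense at high SNR and attains at least $\Lambda-\epsilon$ times the MXMM gain. As in [6], the estimator uses only the noise covariance. For Gaussian noise we prove a converse at all SNRs. It shows that $\Lambda$ cannot be increased, and that our construction is asymptotically optimal among all estimators as the SNR and the effective dimension grow.

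Section II defines the problem and bounds the linear gain. Section III constructs the estimators, and Section IV proves the converse. Section V shows that under Gaussian noise MXMM can be improved at every SNR. In Section VI we treat white Gaussian models, for which we find the exact high-SNR constant in each real dimension and the SNR scale at which nonlinearity becomes useful.

## II. Guaranteed Gain Over Least-Squares

Signals and data are either both real or both complex. Complex noise is always assumed proper, that is, $E\{nn^{\mathsf T}\}=0$. We treat the two cases together by setting
$$(c,\Lambda)=(2,4)\ \text{ (real)},\qquad (c,\Lambda)=(1,\mathrm e)\ \text{ (complex)}.$$
The conjugate transpose is $(\cdot)^*$, the semidefinite order is $\preceq$, and $\mathbf e_i$ is the $i$th coordinate vector. We write $\|x\|_T^2=x^*Tx$. The Jacobian of $f$ is $Df=(\partial f_i/\partial\theta_j)$, with Wirtinger derivatives in the complex case. Thus $D\|\theta\|^2=c\,\theta^*$.

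### A. Estimation Problem

We observe $y=Hx+n$, where $x$ has $m$ components, $H$ has full column rank, and $n$ has mean zero and covariance $C\succ0$. The signal satisfies $\|x\|_T\le L$, with $T\succ0$ and $L>0$ known. The LS estimate $\hat x_{\rm LS}=QH^*C^{-1}y$ has MSE matrix $Q=(H^*C^{-1}H)^{-1}$.

Let $M(\hat x)=E\{(\hat x-x)(\hat x-x)^*\}$. We call $\hat x$ *dominating* if $M(\hat x)\preceq Q$ for all $\|x\|_T\le L$. For a nonzero weight $W\succeq0$, its guaranteed gain is
$$\Delta(\hat x)=\inf_{\|x\|_T\le L}\operatorname{Tr}\big(W(Q-M(\hat x))\big).$$
Let $\Delta_{\rm lin}$ and $\Delta_{\rm all}$ be the suprema of $\Delta$ over linear dominating estimators and over all dominating estimators. When $W=I$, $\Delta_{\rm lin}$ is the gain of MXMM [6, (43)].

### B. Normalized Model

Choose a unitary $U$ such that
$$P=L^{-2}U^*T^{1/2}QWQT^{1/2}U=\operatorname{diag}(p_1,\dots,p_m),\qquad p_1\ge\dots\ge p_m,$$
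and put $p_2=0$ if $m=1$. Let $\theta=U^*T^{1/2}x/L$ and $z=U^*T^{1/2}\hat x_{\rm LS}/L$. Then
$$z=\theta+\xi,\qquad\|\theta\|\le1,\qquad R=E\{\xi\xi^*\}=L^{-2}U^*T^{1/2}QT^{1/2}U.$$
The weight becomes $\Omega=L^2U^*T^{-1/2}WT^{-1/2}U$, and $P=R\Omega R$.

The *gain matrix* of an estimator $\hat\theta$ is
$$G(\theta)=R-E\{(\hat\theta-\theta)(\hat\theta-\theta)^*\}.$$
Domination means $G\succeq0$ on the unit ball, and $\Delta=\inf_{\|\theta\|\le1}\operatorname{Tr}(\Omega G(\theta))$. The gain matrix is concave in the estimator.

We measure the noise level and the effective dimension by
$$\rho=\|R\|_F=L^{-2}\sqrt{\operatorname{Tr}((QT)^2)},\qquad m_{\rm eff}=\operatorname{Tr}(P)/p_1,$$
and write $N=\operatorname{Tr}(P)-p_1$.

### C. The Linear Benchmark

*Lemma 1:* We have
$$4\Big(\frac{\operatorname{Tr}P}{(1+\rho)^2}-p_1\Big)\le\Delta_{\rm lin}\le\ell:=4N+\min\{p_1,\,2(p_1-p_2)\}.\tag{1}$$
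Moreover, the ridge estimator $(I+R)^{-1}z$ satisfies $G\succeq R^2(I+R)^{-1}$ on the unit ball, so that
$$\Delta_{\rm lin}\ge\operatorname{Tr}\big(\Omega R^2(I+R)^{-1}\big)>0.\tag{2}$$

*Proof:* By the Gauss–Markov theorem it suffices to consider estimators $(I-RA)z$. For these,
$$G(\theta)=R\,[A+A^*-ARA^*-A\theta\theta^*A^*]\,R.$$
Let $a_i=\operatorname{Re}A_{ii}$. Domination at $\theta=\mathbf e_i$ forces $a_i^2\le2a_i$, so $a_i\le2$. The weighted gain at $\theta=\mathbf e_j$ is at most $2\sum_ip_ia_i-p_ja_j^2$. Taking $j=1$ gives the bound $4N+p_1$. Averaging over $j=1,2$ gives $2p_1+2p_2+4(N-p_2)$. This proves the upper bound.

Now let $B=(I+R)^{-1}$. For $A=2B$ the bracket equals $4B(I-\theta\theta^*)B\succeq0$. The gain is then $4\operatorname{Tr}(BPB)-4\lambda_{\max}(BPB)$, which gives the lower bound in (1). For $A=B$ we obtain the ridge estimator, and the bracket is $B(2I+R-\theta\theta^*)B\succeq B$. ∎

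## III. Nonlinear LS Matrix-Dominating Estimators

### A. Estimation Strategy

For a vector field $f$ define
$$S(f)=Df+(Df)^*-ff^*.$$
This expression is concave in $f$. For Gaussian $\xi$, Stein's identity [13] states that $E\{f(z)\xi^*\}=E\{Df(z)\}R$ whenever $f$ is locally Lipschitz with polynomially bounded derivatives. Hence, as in [12], the estimator $z-Rf(z)$ has
$$G(\theta)=R\,E\{S(f)(z)\}\,R.\tag{3}$$
Following the approach of [9], [10], we first design $S$ without noise and then control the effect of the noise. Here $S$ must be positive semidefinite on the whole ball as well as large in weighted trace.

For $0<s<1$ let
$$k(s)=\frac{2c\,s^{1-1/c}}{\int_s^1t^{-1/c}\,dt}=\begin{cases}2\sqrt s/(1-\sqrt s),&\text{real}\\ 2/\ln(1/s),&\text{complex.}\end{cases}\tag{4}$$
The function $k(s)/s$ attains its minimum $2\Lambda$ at $s=1/\Lambda$. For every $s<1$ put
$$\hat s=\max\{s,1/\Lambda\},\qquad h(s)=k(\hat s)/\hat s .$$
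Then $h$ has a locally Lipschitz derivative, and direct differentiation gives
$$h\ge2\Lambda,\qquad h^2-2ch'=2h/\hat s.\tag{5}$$

A parameter $\tau\in[0,3/4]$ allows the most heavily weighted coordinate to be treated separately. For $0\le a\le1$ and $t<1$ set $\omega=\sqrt{1-\tau a}$, $s=1-(1-t)/\omega^2$, and
$$\Phi(a,t)=\omega^{-2}\operatorname{diag}\big((1-\tau+\tau s)h(s)+2(c-1)\tau,\ h(s),\dots,h(s)\big).$$

To stay away from the pole of $h$, fix $0<\eta\le1/2$, let $r=1-\eta$, and define
$$\kappa(t)=r^2\int_0^t\Big[1-\frac{\operatorname{dist}(t',[0,1])}{\eta}\Big]_+dt',\qquad\Psi(a,t)=r^3\,\Phi(\kappa(a),\kappa(t))+\eta I.$$
Note that $\kappa(t)=r^2t$ on $[0,1]$, and $-\eta/2\le\kappa\le r$ everywhere. Our estimator is
$$\hat\theta=z-R\,\Psi\big(|z_1|^2,\ \|z\|^2-\operatorname{Tr}R\big)\,z,\qquad\hat x=LT^{-1/2}U\hat\theta.\tag{6}$$

For $\tau=0$ it does not involve $W$, and reads
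$$\hat x=\hat x_{\rm LS}-\frac{r^3h(\kappa(\hat t))+\eta}{L^2}\,QT\hat x_{\rm LS},\qquad\hat t=\frac{\|\hat x_{\rm LS}\|_T^2-\operatorname{Tr}(QT)}{L^2}.\tag{7}$$
In contrast to the James–Stein and blind minimax rules [1], [2], the shrinkage coefficient here increases with the estimated signal norm.

### B. Gain Over the MXMM Estimator

*Theorem 1:* There is an absolute constant $\rho_0>0$ with the following property. Let $0<\eta\le1/2$, and suppose that one of these conditions holds:

(a) the noise is Gaussian and $\rho\le\rho_0\eta^8$;

(b) $n=\sigma n_0$, where $n_0$ has any fixed distribution with mean zero and finite positive definite covariance, and $\sigma>0$ is below a threshold depending on this distribution and on $H,T,L,W,\eta$.

Then, for either choice of $\tau$ below, the estimator (6) satisfies $M(\hat x)\prec Q$ for all $\|x\|_T\le L$. Moreover:

1. With $\tau=\frac34(1-p_2/p_1)$,
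$$\Delta(\hat x)\ge(1-\eta)^3\,\Lambda\,\Delta_{\rm lin}.$$
2. With $\tau=0$, simultaneously for all weights $W$,
$$\Delta(\hat x)\ge(1-\eta)^3\,(1-1/m_{\rm eff})\;4\Lambda\operatorname{Tr}P.$$

For $W=I$, the first statement compares (6) with MXMM in the design problem of [6]. The matrices $T$ and $Q$ need not commute. Both gains are of order $\sigma^4$, whereas the MSE of LS is of order $\sigma^2$. We have not optimized $\rho_0$ or the exponent 8.

The proof rests on two lemmas. The first is the noiseless version of the theorem.

*Lemma 2:* On $\|\theta\|<1$, the field $g(\theta)=\Phi(|\theta_1|^2,\|\theta\|^2)\theta$ satisfies $S(g)\succeq0$. If $\tau=\frac34(1-p_2/p_1)$, then $\operatorname{Tr}(PS(g))\ge\Lambda\ell$. If $\tau=0$, then $S(g)(\theta)\succeq4\Lambda(I-uu^*)$, where $\theta=\|\theta\|u$ and $\|u\|=1$.

*Proof:* See Appendix I. ∎

*Lemma 3:* Let $f_0(\theta)=\Psi(|\theta_1|^2,\|\theta\|^2)\theta$. Under (a) or (b), the gain matrix of (6) satisfies
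$$R^{-1}G(\theta)R^{-1}\succeq S(f_0)(\theta)-\tfrac\eta2I,\qquad\|\theta\|\le1.$$

*Proof:* See Appendix II. ∎

*Proof of Theorem 1:* On the unit ball, $f_0$ is the convex combination of $rg(r\theta)$ and $\theta$ with weights $r$ and $\eta$. Concavity gives
$$S(f_0)(\theta)\succeq r^3S(g)(r\theta)+\eta(2I-\theta\theta^*)\succeq r^3S(g)(r\theta)+\eta I.$$
By Lemmas 2 and 3,
$$G(\theta)\succ r^3R\,S(g)(r\theta)\,R\succeq0,$$
which is strict domination. It also follows that $\operatorname{Tr}(\Omega G(\theta))\ge r^3\operatorname{Tr}(PS(g)(r\theta))$. In the first case this is at least $r^3\Lambda\ell\ge r^3\Lambda\Delta_{\rm lin}$, by (1). In the second it is at least $4\Lambda r^3(\operatorname{Tr}P-p_1)$. ∎

## IV. Limits on the Gain of Arbitrary Estimators

We now bound the gain of every dominating estimator, with no restriction on the SNR.

*Theorem 2:* For Gaussian noise and all $H,C,T,L,W$,
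$$\Delta_{\rm all}\le4\Lambda\operatorname{Tr}P=\frac{4\Lambda}{L^2}\operatorname{Tr}(WQTQ),\qquad\Delta_{\rm all}\le(4\Lambda+1)\,\Delta_{\rm lin}.\tag{8}$$

Turning the Cramér–Rao bound into a differential inequality for the bias is an idea of Hodges and Lehmann [14], and averaging that inequality against a prior is also classical [15]. The additional fact used here is that matrix domination restricts the bias along every line.

*Lemma 4:* Let $g$ be continuously differentiable on $\|\theta\|<1$, with $S(g)\succeq0$. Then $\inf_\theta\operatorname{Tr}(PS(g)(\theta))\le4\Lambda\operatorname{Tr}P$ for every $P\succeq0$.

*Proof:* Assume $P\ne0$. Replace $g$ by the average of $\bar\alpha g(\alpha\theta)$ over scalars with $|\alpha|=1$. By concavity this preserves $S(g)\succeq0$ and does not lower the infimum. We may therefore assume $g(\alpha\theta)=\alpha g(\theta)$.

Fix a unit vector $u$. For scalars $\zeta\neq0$ we can write $u^*g(\zeta u)=\zeta b(s)$, with $s=|\zeta|^2$. The inequality $u^*S(g)u\ge0$ becomes
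$$2\operatorname{Re}(b+csb')\ge s|b|^2.$$
Thus $Y=s^{1/c}\operatorname{Re}b$ satisfies $Y'\ge s^{-1/c}Y^2/(2c)$. If $Y(s)>0$, then $Y$ stays positive on $[s,1)$, and integration gives $1/Y(s)\ge(2c)^{-1}\int_s^1t^{-1/c}dt$. By (4),
$$\operatorname{Re}\theta^*g(\theta)\le k(\|\theta\|^2).\tag{9}$$

Next, it suffices to prove the lemma for the fields $\lambda g(\lambda\theta)$, $0<\lambda<1$, and let $\lambda\to1$. These fields satisfy the same hypotheses, hence also (9), and they are continuously differentiable near the closed ball. We assume this of $g$ from now on.

Let $\theta$ be centered Gaussian (proper in the complex case) with covariance $P/(\Lambda\operatorname{Tr}P)$. Put
$$s=\|\theta\|^2,\qquad\chi=[1-s]_+,\qquad X=E\{\theta^*P\theta\,1_{s<1}\}.$$
Stein's identity, applied on the range of $P$, gives $E\{\operatorname{Tr}(PDf)\}=\Lambda\operatorname{Tr}(P)\,E\{\theta^*f\}$. For $f=\chi\theta$ this yields
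$$\operatorname{Tr}(P)\,E\{\chi(\Lambda s-1)\}=-cX.\tag{10}$$
For $f=\chi^2g$ it yields
$$\begin{aligned}E\{\chi^2\operatorname{Tr}(PS(g))\}&=2\Lambda\operatorname{Tr}(P)\,E\{\chi^2\operatorname{Re}\theta^*g\}+E\{4c\chi\operatorname{Re}\theta^*Pg-\chi^2g^*Pg\}\\&\le2\Lambda\operatorname{Tr}(P)\,E\{\chi^2k(s)\}+4c^2X,\end{aligned}\tag{11}$$
where we used (9) and completed the square. All integrands are understood to vanish for $s\ge1$.

The function $(1-s)k(s)$ is concave, since it equals $2(\sqrt s+s)$ in the real case and $2\int_0^1s^t\,dt$ in the complex case. As $k(1/\Lambda)=2$ and $k'(1/\Lambda)=2\Lambda$, the tangent line at $1/\Lambda$ gives
$$\Lambda(1-s)(k(s)-2)\le2(\Lambda-1)(\Lambda s-1).$$
Substituting into (11) and using (10),
$$E\{\chi^2\operatorname{Tr}(PS(g))\}\le4\Lambda\operatorname{Tr}(P)\,E\{\chi^2\}-4c(\Lambda-1-c)X.$$
Since $\Lambda-1\ge c$ and $E\{\chi^2\}>0$, the lemma follows. ∎

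*Proof of Theorem 2:* The statistic $z$ is sufficient, so by the Rao–Blackwell theorem we may take a dominating estimator to be a function of $z$. Its mean is smooth in $\theta$ and can be written as $\theta-Rg(\theta)$. The Cramér–Rao inequality bounds its covariance from below by $(I-RDg)R(I-RDg)^*$. Consequently
$$0\preceq G\preceq R\,[S(g)-Dg\,R\,(Dg)^*]\,R\preceq R\,S(g)\,R.\tag{12}$$
Lemma 4 now gives the first bound, for every weight.

For the second bound let $B=(I+R)^{-1}$ and $\beta=4\Lambda$. Then
$$\Omega\preceq(1+1/\beta)\,B\Omega B+(1+\beta)(I-B)\Omega(I-B).$$
Take the trace against $G\succeq0$. Apply the first bound to the weight $B\Omega B$, and use $G\preceq R$ and $I-B=RB$ in the other term. This gives
$$\inf_\theta\operatorname{Tr}(\Omega G)\le(1+\beta)\operatorname{Tr}\big(\Omega(R^2+R^3)B^2\big)=(1+\beta)\operatorname{Tr}(\Omega R^2B).$$
The claim follows from (2). ∎

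*Corollary 1:* Along any sequence of Gaussian models and weights with $\rho\to0$ and $m_{\rm eff}\to\infty$,
$$\frac{\Delta_{\rm all}}{4\Lambda\operatorname{Tr}P}\to1,\qquad\frac{\Delta_{\rm all}}{\Delta_{\rm lin}}\to\Lambda.$$
The estimator (7) with $\eta=(\rho/\rho_0)^{1/8}$ satisfies $\Delta(\hat x)/\Delta_{\rm all}\to1$.

*Proof:* By (1), $\Delta_{\rm lin}/(4\operatorname{Tr}P)\to1$. Combine this with the second statement of Theorem 1 and with (8). ∎

In particular, $\Lambda$ cannot be replaced by a larger constant in Theorem 1.

## V. Improving the MXMM Estimator at Every SNR

The MXMM estimator has the form $K\hat x_{\rm LS}$ and is optimal and admissible within the linear class [6, Theorems 3 and 4]. We now determine what remains of these properties without linearity.

*Theorem 3:* Let the noise be Gaussian and $W=I$. For all $H,C,T,L$:

1. $\Delta_{\rm all}>\Delta_{\rm lin}$.
2. If $K$ is invertible, as is the case whenever $\lambda_{\max}(QT)<L^2$, then a polynomial estimator satisfies $M(\hat x)\prec M(\hat x_{\rm MXMM})$ for all $\|x\|_T\le L$.
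3. If $K$ is singular, then MXMM is admissible in the matrix sense among all estimators.

*Proof:* Normalization replaces $K$ by a similar matrix, which we again call $K$. Let $G_0$ be the gain matrix of $Kz$. For an integer $j\ge1$ put $s=\|\theta\|^2$ and $\varphi(s)=((1+s)/2)^j$.

There is a polynomial field $f$, in the real coordinates of $z$, with $E\{f(z)\}=\varphi(s)\theta$. Indeed, Gaussian smoothing acts on polynomials as the identity plus a degree-lowering map, so it is invertible.

Let $G_\epsilon$ be the gain matrix of $\hat\theta_\epsilon=Kz-\epsilon KRf(z)$. With $v=KR\theta$ and $b=(I-K)\theta$, Stein's identity gives
$$G_\epsilon-G_0=\epsilon\big[2\varphi KR^2K^*+2c\varphi'vv^*-\varphi(vb^*+bv^*)\big]+O(\epsilon^2),$$
uniformly on the ball for fixed $j$. On the ball, $2c\varphi'\ge j\varphi$. Also $jvv^*-vb^*-bv^*\succeq-bb^*/j$. With $\beta=\|I-K\|^2$ (spectral norm) we obtain
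$$G_\epsilon\succeq G_0+\epsilon\varphi\,\big[2KR^2K^*-(\beta/j)I\big]-O(\epsilon^2)I.\tag{13}$$

*Statement 1.* We have $K\ne I$ by (2). Also $K\ne0$: if the zero estimator is dominating, then so is $tz$ for $0<t<1$, and its worst-case MSE $t^2\operatorname{Tr}(\Omega R)+(1-t)^2\lambda_{\max}(\Omega)$ is smaller for small $t$. Since $\Omega\succ0$, both
$$\lambda=\lambda_{\max}\big((I-K)^*\Omega(I-K)\big)\quad\text{and}\quad\mu=\operatorname{Tr}(\Omega KR^2K^*)$$
are positive.

On the ball, $\operatorname{Tr}(\Omega G_0)\ge\Delta_{\rm lin}+\lambda(1-s)$ and $1-j(1-s)/2\le\varphi\le1$. For $\epsilon\le\lambda/(j\mu)$, (13) therefore gives
$$\operatorname{Tr}(\Omega G_\epsilon)\ge\Delta_{\rm lin}+\epsilon\big(2\mu-\beta\operatorname{Tr}(\Omega)/j\big)-O(\epsilon^2).$$
Form the convex combination of $\hat\theta_\epsilon$ and the ridge estimator, giving the latter weight $\epsilon/\sqrt j$. By concavity and Lemma 1, its gain matrix satisfies
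$$G\succeq\epsilon\big[j^{-1/2}R^2(I+R)^{-1}-(\beta/j)I\big]-O(\epsilon^2)I,$$
$$\operatorname{Tr}(\Omega G)\ge\Delta_{\rm lin}+\epsilon\big[2\mu-\beta\operatorname{Tr}(\Omega)/j-\Delta_{\rm lin}/\sqrt j\,\big]-O(\epsilon^2).$$
Choose $j$ so that both brackets are strictly positive, and then choose $\epsilon$ small.

*Statement 2.* If $K$ is invertible, the bracket in (13) is positive definite for large $j$. Since $\varphi\ge2^{-j}$, a small $\epsilon$ gives $G_\epsilon\succ G_0$ on the ball. If instead $u^*K=0$ for a unit vector $u$, then domination at $\theta=u$ requires $u^*Ru\ge1$. This is impossible when $\lambda_{\max}(QT)<L^2$.

*Statement 3.* Let $u^*K=0$ with $u\ne0$, and suppose $\hat\theta$ has $G\succeq G_0$ on the ball. At $\theta=0$ this forces $u^*\hat\theta=0$ almost everywhere. Hence $u^*(G-G_0)u=0$ for all $\theta$, and semidefiniteness gives
$$0=(G-G_0)u=(E\{\hat\theta\}-K\theta)\,\theta^*u.$$
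By continuity $E\{\hat\theta\}=K\theta$ on the ball. The Cramér–Rao inequality then gives $G\preceq G_0$, so $G=G_0$. ∎

Statement 1 does not extend to all noise distributions. In the real scalar model with $\xi=\pm1$ equiprobable, $z/2$ is the posterior mean for equiprobable $\theta=\pm1$. Its Bayes risk equals its worst-case risk $1/2$, so no estimator has a larger guaranteed gain.

## VI. Example: The White Model

Let $T=W=I$, $Q=\sigma^2I$ and $m\ge2$. Then $P=(\sigma^4/L^2)I$, $m_{\rm eff}=m$ and $\rho=\sqrt m\,\sigma^2/L^2$. The proof of Lemma 1 shows that $\Delta_{\rm lin}\sim4(m-1)\sigma^4/L^2$ as $\sigma\to0$.

Let $t_m$ be the smallest positive root of $tJ_{m/2-1}(t)=(m-1)J_{m/2}(t)$, where $J_\nu$ is the Bessel function of the first kind. Define
$$\gamma_m=4\Big(t_m+\frac{m-1}{t_m}\Big)^2 .$$

*Theorem 4:* Consider the white model with Gaussian noise.

1. For real data, $\Delta_{\rm all}\le\gamma_m\sigma^4/L^2$ for every $\sigma$. For fixed $m$ and $L$, the ratio of the two sides tends to 1 as $\sigma\to0$.
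2. For real or complex data, if $\rho^2\ge8$, then
$$\Delta_{\rm all}\le\frac m{m-1}\Big(1+\frac8{\rho^2}\Big)\Delta_{\rm lin}.$$

*Proof:* See Appendix III. ∎

For instance, $\gamma_2\approx22.7$ and $\gamma_3\approx37.0$, while the corresponding MXMM constants are 4 and 8. We do not determine the exact constant for a general model of fixed dimension.

The second statement shows that $\rho$ is the right measure of noise in Theorem 1. Together with Corollary 1 it gives, as $m\to\infty$,
$$\frac{\Delta_{\rm all}}{\Delta_{\rm lin}}\to\begin{cases}1,&\text{if }L^2/(\sigma^2\sqrt m)\to0\\ \Lambda,&\text{if }L^2/(\sigma^2\sqrt m)\to\infty.\end{cases}$$
In particular, the Frobenius norm in condition (a) cannot be replaced by the spectral norm.

## Appendix I: Proof of Lemma 2

Let $\gamma=\sqrt{1-\tau}$, $\Gamma=\operatorname{diag}(\gamma,1,\dots,1)$, $\Pi=\mathbf e_1\mathbf e_1^*$ and $\omega^2=1-\tau|\theta_1|^2$. Define
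$$\zeta=\Gamma\theta/\omega,\qquad v=\tau\Pi\theta/\omega^2,\qquad q=\Gamma^2\theta/\omega^2,\qquad d=q+sv.$$
Then $s=\|\zeta\|^2<1$ and $g=h(s)d+2(c-1)v$. Differentiation gives
$$Ds=c\,d^*,\qquad Dv=\frac{\tau\Pi}{\omega^2}+c\,vv^*,\qquad Dd=\frac{\Gamma^2+s\tau\Pi}{\omega^2}+c\,(dv^*+vd^*).$$
Thus $Dg$ is Hermitian and $S(g)=2Dg-gg^*$. Using (5),
$$S(g)=2h\Big[\frac{\Gamma^2+s\tau\Pi}{\omega^2}+dv^*+vd^*-\frac{dd^*}{\hat s}\Big]+4(c-1)\Big[\frac{\tau\Pi}{\omega^2}+vv^*\Big].$$
Put $F=\Gamma/\omega+\zeta v^*$. We have
$$F^*\zeta=d,\qquad F^*F=\frac{\Gamma^2}{\omega^2}+dv^*+vd^*-svv^*,\qquad\frac{\tau\Pi}{\omega^2}+vv^*=\frac{\tau\Pi}{\omega^4}.$$
Therefore
$$S(g)=2h\,F^*\Big(I-\frac{\zeta\zeta^*}{\hat s}\Big)F+\big(2sh+4(c-1)\big)\frac{\tau\Pi}{\omega^4}.\tag{14}$$
Both terms are positive semidefinite because $\|\zeta\|^2\le\hat s$. When $\tau=0$ we have $F=I$ and $\zeta=\theta$, and $h\ge2\Lambda$ gives the last claim of the lemma.

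Now let $\delta=p_1-p_2$ and $\tau p_1=3\delta/4$, so that $\gamma^2p_1=p_2+\delta/4$. Put $\pi_1=|\zeta_1|^2/\hat s$ and $\pi_2=s/\hat s-\pi_1$. The point $(\pi_1,\pi_2)$ lies in the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. Expanding $F$,
$$F^*\Big(I-\frac{\zeta\zeta^*}{\hat s}\Big)F=\frac1{\omega^2}\Gamma\Big(I-\frac{\zeta\zeta^*}{\hat s}\Big)\Gamma+\Big(1-\frac s{\hat s}\Big)(qv^*+vq^*+svv^*).$$
The last matrix has a nonnegative diagonal, and $P$ is diagonal. Using $h\ge2\Lambda$, $sh\ge2(\pi_1+\pi_2)$ and $\omega\le1$ in (14), we obtain $\operatorname{Tr}(PS(g))\ge V/\omega^2$, where
$$V=4\Lambda\big[\gamma^2p_1(1-\pi_1)+N-p_2\pi_2\big]+3\delta(\pi_1+\pi_2+c-1).$$

The function $V$ is affine in $(\pi_1,\pi_2)$. At the three vertices, $V-4\Lambda N$ equals
$$4\Lambda\gamma^2p_1+3(c-1)\delta,\qquad3c\delta,\qquad(\Lambda+3c)\delta.$$
Since $N\ge p_2$ and $3c\ge\Lambda$, it follows that $V\ge4\Lambda\gamma^2p_1$ throughout the triangle. In addition,
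$$\omega^{-2}=1+\tau|\zeta_1|^2/\gamma^2\ge1+\tau\pi_1/(\Lambda\gamma^2).$$
Hence $V/\omega^2\ge V+3\delta\pi_1$.

The right side is again affine. At the vertices it exceeds $4\Lambda N$ by at least $\Lambda p_1$, $3(c+1)\delta$ and $(\Lambda+3c)\delta$, respectively. Both $3(c+1)$ and $\Lambda+3c$ are at least $2\Lambda$. We conclude that
$$\operatorname{Tr}(PS(g))\ge4\Lambda N+\Lambda\min\{p_1,2\delta\}=\Lambda\ell.\qquad∎$$

## Appendix II: Proof of Lemma 3

Write $f_\nu(z)=\Psi(|z_1|^2,\|z\|^2-\nu)z$, so that (6) is $z-Rf_\nu(z)$ with $\nu=\operatorname{Tr}R$.

In the definition of $\Psi$ we have $1/4\le\omega^2\le1$ and $-4\le s\le1-\eta$. On this range, $h$, $h'$ and the Lipschitz constant of $h'$ are $O(\eta^{-1})$, $O(\eta^{-2})$ and $O(\eta^{-3})$. Also $|\kappa'|\le1$, and $\kappa'$ is $\eta^{-1}$-Lipschitz. Hence the entries of $\Psi$ are $O(\eta^{-1})$, and their first partial derivatives are $O(\eta^{-2})$ with Lipschitz constants $O(\eta^{-3})$. All these implied constants are absolute.

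*Condition (a).* Assume $\rho\le1$. We have
$$Df_\nu=\Psi+c\,(\partial_a\Psi)\,z\bar z_1\mathbf e_1^*+c\,(\partial_t\Psi)\,zz^*.$$
Fix a unit vector $u$, and let $\alpha=\bar u_1z_1$ and $\beta=\sum_{i\ge2}\bar u_iz_i$. The last $m-1$ diagonal entries of $\Psi$ coincide. Therefore $u^*S(f_\nu)(z)u$ is a polynomial of degree at most two in $\alpha,\beta,\bar\alpha,\bar\beta$. Its coefficients are functions of $(|z_1|^2,\|z\|^2-\nu)$ that are $O(\eta^{-2})$ with Lipschitz constants $O(\eta^{-3})$. Replacing $(z,\nu)$ by $(\theta,0)$ turns this expression into $u^*S(f_0)(\theta)u$.

Under this replacement, $\alpha$, $\beta$ and $z_1$ change by centered Gaussian variables of variance at most $\rho$. Furthermore,
$$E\{(\|z\|^2-\operatorname{Tr}R-\|\theta\|^2)^2\}=2c\,\theta^*R\theta+c\rho^2\le6\rho.$$
Thus every argument changes by $O(\sqrt\rho)$ in root mean square, while $\alpha$ and $\beta$ have bounded fourth moments. By the Cauchy–Schwarz inequality,
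$$\big|E\{u^*S(f_\nu)(z)u\}-u^*S(f_0)(\theta)u\big|=O(\eta^{-3}\sqrt\rho),$$
with an absolute constant. This is at most $\eta/2$ if $\rho\le\rho_0\eta^8$ and $\rho_0$ is small enough. The claim follows from (3).

*Condition (b).* Here $\xi=\sigma\xi_0$ and $R=\sigma^2R_0$, while $U$ and $\tau$ do not depend on $\sigma$. For any noise distribution,
$$R^{-1}GR^{-1}=Z+Z^*-E\{f_\nu(z)f_\nu(z)^*\},\qquad Z=E\{f_\nu(z)\xi^*\}R^{-1}.$$
The field $f_\nu$ has linear growth and a locally Lipschitz real derivative, uniformly in $\nu$. Its first-order Taylor remainder at $\theta$ is therefore $O(\min\{\|\xi\|,\|\xi\|^2\})$, uniformly for $\|\theta\|\le1$.

The constant term of the expansion contributes nothing to $Z$. In the complex case the term linear in $\bar\xi$ contributes nothing either, by properness. Hence
$$Z=Df_\nu(\theta)+O\big(E\{\min(\|\xi_0\|^2,\sigma\|\xi_0\|^3)\}\big),$$
and the error tends to zero by dominated convergence.

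As $\sigma\to0$ we also have $\nu\to0$, $Df_\nu(\theta)\to Df_0(\theta)$, and $f_\nu(z)\to f_0(\theta)$ in mean square, all uniformly on the ball. Thus $R^{-1}GR^{-1}\to S(f_0)$ uniformly. ∎

## Appendix III: Proof of Theorem 4

Let $j_{\nu,i}$ be the positive zeros of $J_\nu$, and let $I_\nu$ be the modified Bessel function. We use the Bessel recurrences and the expansions [16, Ch. XV]
$$\frac{J_{\nu+1}(t)}{J_\nu(t)}=\sum_i\frac{2t}{j_{\nu,i}^2-t^2},\qquad\frac{I_{\nu+1}(t)}{I_\nu(t)}=\sum_i\frac{2t}{j_{\nu,i}^2+t^2},\qquad\sum_i\frac1{j_{\nu,i}^2}=\frac1{4(\nu+1)}.\tag{15}$$

*Statement 1.* Let $\nu=m/2-1$ and $Y=J_\nu/J_{\nu+1}$. The recurrences give $Y'=-1+(m-1)Y/t-Y^2$. By (15), $tY(t)$ decreases strictly from $m$ to 0 on $(0,j_{\nu,1})$. So $t_m$ lies in this interval and $t_mY(t_m)=m-1$. Moreover, $0\ge(tY)'(t_m)=Y(t_m)-t_m$. Put $\lambda_m=t_m+Y(t_m)$, so that $\gamma_m=4\lambda_m^2$, and put $r_1=t_m/\lambda_m\in[1/2,1)$.

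In this part $r$ denotes $\|\theta\|$. For a radial field $g=\phi(r)\theta/r$, the matrix $S(g)$ has the radial eigenvalue $2\phi'-\phi^2$ and the eigenvalue $2\phi/r$ with multiplicity $m-1$. The function $\phi_\lambda(r)=2\lambda/Y(\lambda r)$ gives $\operatorname{Tr}S(g)=4\lambda^2$ for $\lambda r<j_{\nu,1}$.

For the upper bound, take $g$ from (12) and average it over the orthogonal group, which makes it radial. By concavity it suffices to show $\inf\operatorname{Tr}S(g)\le\gamma_m$ for this field. Suppose instead that $\operatorname{Tr}S(g)\ge4\lambda^2$ everywhere, with $\lambda>\lambda_m$. Then
$$r^{m-1}\exp\Big(-\frac12\int_0^r(\phi+\phi_\lambda)\Big)\,\big(\phi(r)-\phi_\lambda(r)\big)$$
is nondecreasing on $(0,t_m/\lambda]$ and tends to 0 as $r\to0$. At $r=t_m/\lambda$ we obtain
$$\phi(r)\ge\frac{2\lambda}{\lambda_m-t_m}>\frac{2\lambda}{\lambda-t_m}=\frac2{1-r},$$
which contradicts (9).

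For the lower bound, take $\phi=\phi_{\lambda_m}$ on $(0,r_1]$ and $\phi=2/(1-r)$ on $[r_1,1)$. The two pieces agree at $r_1$. On the first piece the radial eigenvalue is
$$\gamma_m\Big(1-\frac{m-1}{tY(t)}\Big),\qquad t=\lambda_mr,$$
which is nonnegative and vanishes at $r_1$. On the second piece it is zero. Hence $\phi'$ is continuous and $S(g)\succeq0$.

On the second piece, $\operatorname{Tr}S(g)=4(m-1)/(r(1-r))$. This equals $\gamma_m$ at $r_1$ and increases thereafter, since $r_1\ge1/2$. Thus $\operatorname{Tr}S(g)\ge\gamma_m$ everywhere.

By (15), the profile $\phi(\sqrt s)/\sqrt s$ extends to all $s<1$ with a locally Lipschitz derivative. Use it in place of $h$ in (7). The proof of Lemma 3 under (b) needs only this regularity. The proof of Theorem 1 then gives, for small $\sigma$, a dominating estimator with gain at least $(1-\eta)^3\gamma_m\sigma^4/L^2$. Since $\eta$ is arbitrary, the statement follows.

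*Statement 2.* Rescale so that $\sigma=1$, and write $y=x+n$ for the LS estimate, where $n$ has covariance $I$. Then $\rho^2=m/L^4$. If $L\le1$, the zero estimator is dominating with gain at least $m-1$, while $\Delta_{\rm all}\le m$. We may therefore assume $L>1$.

Average a dominating estimator over the orthogonal group or, in the complex case, over the unitary group and conjugation. This preserves domination, does not lower the gain, and yields $\hat x=f(\|y\|)y$ with $f$ real. Its mean is $A(\|x\|^2)x$ for a real function $A$ that is smooth on $(0,\infty)$.

Fix $x=Lu$ with $\|u\|=1$, and put $a=A(L^2)$ and $w=\hat x-ay$. Then $E\{w\}=0$. Differentiating the mean gives $E\{wn^*\}=\mu uu^*$, where $\mu=E\{y^*w\}$ is real. Hence
$$M(\hat x)=a^2I+\big((1-a)^2L^2+2a\mu\big)uu^*+E\{ww^*\}.\tag{16}$$

We next bound $\mu$. Let $d=2m/c$, $t=2L\|y\|/c$, and
$$q(t)=\frac{tI_{d/2-1}(t)}{I_{d/2}(t)}=d+\frac{tI_{d/2+1}(t)}{I_{d/2}(t)}.$$
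By (15), $0\le q'(t)\le2t/d$. Given $\|y\|$, the direction of $y$ has a von Mises–Fisher distribution in $\mathbb R^d$ with concentration $t$. Therefore
$$E\{\operatorname{Re}u^*y\mid\|y\|\}=\frac{2L\|y\|^2}{c\,q(t)},\qquad\text{and so}\qquad\mu=\frac c{2L}E\{q(t)\operatorname{Re}u^*w\}.$$
Since $w$ has mean zero, $\mu^2\le\epsilon^2E\{|u^*w|^2\}$, where $\epsilon^2=(c/2L)^2\operatorname{Var}q(t)$.

The real coordinates of $y$ have variance $c/2$. The Gaussian Poincaré inequality [17, Theorem 3.20] thus bounds the variance of a function of $y$ by $c/2$ times its mean squared gradient norm. Using $L^2\le m$,
$$\epsilon^2\le\frac c2E\{q'(t)^2\}\le\frac{2cL^2(m+L^2)}{m^2}\le\frac8{\rho^2L^2}\le1.$$
Completing the square in (16) now gives
$$1\ge u^*M(\hat x)u\ge(1-a)^2L^2+a^2(1-\epsilon^2),\qquad\Delta(\hat x)\le m-a^2(m-\epsilon^2).\tag{17}$$

Let $b_0=2/(L^2+1)<1$ and $v_0=b_0(2-b_0)\ge1/L^2$. The linear estimator $(1-b_0)y$ is dominating with gain $(m-1)v_0$, and $\epsilon^2\le8v_0/\rho^2$.

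If $|a|\ge1$, then (17) gives $\Delta(\hat x)\le\epsilon^2$. Otherwise $b=1-a$ satisfies $(L^2+1)b^2-2b\le\epsilon^2$, so that
$$b\le b_0\big(1+\epsilon^2(L^2+1)/4\big)\le b_0(1+4/\rho^2).$$
Considering $b\le b_0$ and $b>b_0$ separately, we get $1-a^2=b(2-b)\le(1+4/\rho^2)v_0$. In both cases,
$$\Delta(\hat x)\le m(1+4/\rho^2)v_0+\epsilon^2\le m(1+8/\rho^2)v_0,$$
because $m\ge2$. Comparing with $\Delta_{\rm lin}\ge(m-1)v_0$ completes the proof. ∎

## References

[1] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. 4th Berkeley Symp. Math. Statist. Prob.*, vol. 1, 1961, pp. 361–379.

[2] Z. Ben-Haim and Y. C. Eldar, "Blind minimax estimation," *IEEE Trans. Inf. Theory*, vol. 53, pp. 3145–3157, 2007.

[3] B. Efron and C. Morris, "Limiting the risk of Bayes and empirical Bayes estimators—Part II: The empirical Bayes case," *J. Amer. Statist. Assoc.*, vol. 67, pp. 130–139, 1972.

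[4] G. De Luca and J. R. Magnus, "Weak versus strong dominance of shrinkage estimators," Tinbergen Institute Discussion Paper TI 2021-007/III, 2021.

[5] C. M. Theobald, "Generalizations of mean square error applied to ridge regression," *J. R. Statist. Soc. B*, vol. 36, pp. 103–106, 1974.

[6] Y. C. Eldar, "Universal weighted MSE improvement of the least-squares estimator," *IEEE Trans. Signal Process.*, vol. 56, pp. 1788–1800, 2008.

[7] J. A. Hartigan, "Uniform priors on convex sets improve risk," *Statist. Probab. Lett.*, vol. 67, pp. 285–288, 2004.

[8] É. Marchand and A. T. Payandeh Najafabadi, "Improving on minimum risk equivariant and linear minimax estimators of bounded multivariate location parameters," *REVSTAT*, vol. 8, pp. 125–138, 2010.

[9] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, pp. 1301–1309, 1981.

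[10] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.*, vol. 25, pp. 552–568, 1980.

[11] R. Abu-Shanab, J. T. Kent, and W. E. Strawderman, "Shrinkage estimation with a matrix loss function," *Electron. J. Statist.*, vol. 6, pp. 2347–2355, 2012.

[12] T. Matsuda and W. E. Strawderman, "Estimation under matrix quadratic loss and matrix superharmonicity," *Biometrika*, vol. 109, pp. 503–519, 2022.

[13] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[14] J. L. Hodges, Jr. and E. L. Lehmann, "Some applications of the Cramér–Rao inequality," in *Proc. 2nd Berkeley Symp. Math. Statist. Prob.*, 1951, pp. 13–22.

[15] L. D. Brown and L. Gajek, "Information inequalities for the Bayes risk," *Ann. Statist.*, vol. 18, pp. 1578–1594, 1990.

[16] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1944.

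[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.
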